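\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{obs}{Observation}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{From Link Counts to Social Optimum: Steep Anonymous Tolls and Uniformly Improving Dynamics with Finitely Many Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a planner who knows the players' preferences but observes only link loads and must charge everyone the same tolls. There are finitely many groups, and their payoffs are arbitrary group-specific Lipschitz functions of the loads. We prove that a sufficiently steep linear link toll, possibly negative away from its target, makes the social optima with the targeted load globally asymptotically stable. One toll works for the best response, Smith and Brown--von Neumann--Nash dynamics and, from interior states, the replicator dynamics. Indeed, the loads converge along every path on which nobody switches to a worse action. For this last property a slope exponential in the number of groups suffices on a fixed network, and it can be necessary already on three parallel roads. We also prove that the result cannot be extended to all positively correlated dynamics. With five parallel roads, three groups and generic road-specific values of time, every continuous toll based on current loads admits such a dynamics that cycles from an open set of initial states.
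\end{abstract}

\section{Introduction}

This paper asks whether aggregate observations are enough to lead a heterogeneous population to a social optimum. Welfare depends on who takes which route, but the planner sees only how many vehicles use each link, and his tolls cannot depend on a driver's type. He also does not know how drivers revise their choices. He therefore needs a single pricing rule that works from any initial state and under many adjustment processes.

Sandholm \cite{S02,S05} solves this problem when congestion affects all players equally. Charging the current externality creates a potential game, and every dynamics that is positively correlated with payoffs climbs the potential. Fujishima \cite{F25} points out that the current externality cannot be computed from aggregate data once values of time (VOTs) differ. He lets the planner know the preferences and requires the toll to be correct only in the long run. For two groups on two identical parallel roads with linear costs, he constructs a toll that makes an optimum globally stable under the replicator dynamics. This leaves open how far aggregate-based pricing reaches, and whether Sandholm's robustness to the learning process can be recovered.

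If groups differ only by a scalar VOT, dividing each group's payoff by its VOT restores a potential under constant tolls (Example \ref{ex:vot}). This device fails when, for instance, an hour of congestion is valued differently on a motorway and in town, in proportions that vary across groups. We allow any heterogeneity of this kind. There are finitely many groups, and each payoff is an arbitrary Lipschitz function of the link loads. Payoffs need not be monotone or additive over links, and welfare need not be concave. As in \cite{F25}, the planner knows the preferences.

Our scheme charges on each link a toll that supports the optimum, plus $\kappa$ times the excess of the current load over the optimal load. Theorem \ref{thm:main} shows that a finite $\kappa$ makes the optima with that load globally asymptotically stable. The required slope depends on the game only through its size and its Lipschitz constant. The dynamics must satisfy a uniform version of positive correlation and must not stall. The best response, Smith and Brown--von Neumann--Nash (BNN) dynamics qualify, as do interior solutions of the replicator dynamics. Different groups may use different rules at different speeds.

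It is not evident that steepness should give exact convergence. When two groups exchange routes, the loads do not change and the toll does not react. In general the tolled game is therefore neither a potential game nor a contractive game, however large $\kappa$ is. It is close to a potential game, but players who are nearly indifferent can switch back and forth indefinitely, and each switch can lower the potential. We deal with this by constructing a modified potential that treats every near indifference as an exact one. It is exactly monotone in the perturbed game, and it bounds the long-run oscillation of the loads by a fraction of that same oscillation. The outcome is a general convergence theorem for small Lipschitz perturbations of congestion games with a strongly convex cost potential (Theorem \ref{thm:conv}).

Two further results mark the limits. First, the slope that guarantees convergence along all better-reply paths grows exponentially with the number of groups, and this growth is unavoidable (Observation \ref{obs:exp}). Second, some uniformity in the dynamics is indispensable. With five parallel roads, three groups and generic road-specific VOTs, no continuous function of the current loads works for all positively correlated dynamics (Theorem \ref{thm:imp}). Sandholm's full robustness thus holds in the scalar VOT model but fails in games arbitrarily close to it.

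Apart from \cite{F25}, the closest studies are Morimoto et al.\ \cite{MKU16}, who use subsidies to control heterogeneous replicator dynamics, and Lahkar and Mukherjee \cite{LM21}, who obtain evolutionary implementation in aggregative games under concavity conditions. Tolls that support a given flow of heterogeneous users come from linear programming duality \cite{FJM04,YH04}; see \cite{SMS26} for a recent treatment with multidimensional valuations. Brown and Marden \cite{BM18} use large flow-dependent tolls to overwhelm unknown price sensitivities. These four papers concern equilibria rather than adjustment. The form of our toll is that of the augmented Lagrangian \cite{H69}.

On the dynamic side, the general convergence theorems cover potential and contractive games \cite{HS09,S10}, including heterogeneous potential games \cite{Z19}. For finite games near a potential game, Candogan et al.\ \cite{COP13} prove convergence to approximate equilibria. Player-specific costs can produce improvement cycles \cite{M96}, multiple equilibria \cite{K04} and bifurcations \cite{CCT22}. Positive results for such costs concern particular dynamics, such as logit dynamics on special networks \cite{CC19} and best response dynamics with finitely many users and affine delays \cite{CBR26}. Two ingredients of our proof have precedents elsewhere. Rounding an objective by simultaneous Diophantine approximation goes back to Frank and Tardos \cite{FT87}. Our treatment of intersections of hyperplanes, one dimension at a time, is in the spirit of work on successive projections \cite{ADW84}.

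Section 2 describes the game and the dynamics. Section 3 presents the pricing scheme, the convergence theorem and the two limits. Section 4 concludes. The longer proofs are collected in the Appendix.

\section{Congestion Game with Group-Specific Payoffs}

There are $L$ links and $R$ groups. Group $r\in[R]=\{1,\dots,R\}$ has mass $m_r>0$ and a finite set $\mathcal P_r$ of actions. Action $k$ uses the links marked by $a_k\in\{0,1\}^L$. Let $N=\sum_r|\mathcal P_r|$, $K=\max_r|\mathcal P_r|\ge2$ and $m=\sum_r m_r$. The set of {\it population states} is
\[
Z=\prod_r Z_r,\qquad Z_r=\Big\{z_r\in\R_+^{\mathcal P_r}:\sum_k z_{rk}=m_r\Big\}.
\]
The {\it load} at $z$ is $y=\Delta z=\sum_{r,k}z_{rk}a_k$, and $Y=\Delta Z$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

A member of group $r$ who takes action $k$ receives $v_{rk}(y)$. We call $v:Y\to\R^N$ {\it $\Lambda$-Lipschitz} if
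\[
\|v(y)-v(\tilde y)\|\le\Lambda|y-\tilde y|\qquad\text{for all }y,\tilde y\in Y.
\]
The model covers networks with many origins and destinations, outside options ($a_k=0$), group-specific link costs and spillovers between links. If the $a_k$ are the unit vectors, $y$ is the aggregate action distribution, and $v$ is an arbitrary Lipschitz aggregate game.

An {\it aggregate-based scheme} is a continuous map $\tau:Y\to\R^L$. Action $k$ pays $a_k\cdot\tau(y)$, whoever takes it, and a negative toll is a subsidy. The net payoff vector is
\[
v^\tau(y)=v(y)-\Delta^{\top}\tau(y).
\]
A state $z$ is an {\it equilibrium} of a game $\pi:Y\to\R^N$ if each $z_r$ uses only actions that maximize $\pi_{rk}(\Delta z)$. Equilibria exist whenever $\pi$ is continuous.

\subsection{Social welfare and constant tolls}

Social welfare is $SW(z)=z\cdot v(\Delta z)$. Fix a maximizer $z^*$, put $y^*=\Delta z^*$, and let
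\[
Z^*=\{z\in Z:\Delta z=y^*,\ SW(z)=SW(z^*)\}
\]
be the set of social optima with load $y^*$. The state $z^*$ maximizes the linear function $z\cdot v(y^*)$ over $\{z\in Z:\Delta z=y^*\}$. By linear programming duality there is a {\it supporting toll} $p^*\in\R^L$ such that
\begin{equation}\label{eq:support}
z^*\text{ maximizes }z\cdot\big(v(y^*)-\Delta^{\top}p^*\big)\text{ over }Z.
\end{equation}
If $v$ is differentiable, the first-order condition for $SW$ shows that the Pigouvian toll $p^*=-\sum_{r,k}z^*_{rk}\nabla v_{rk}(y^*)$ is one such vector. Thus $z^*$ is an equilibrium under the constant toll $p^*$. Whether it is stable depends on the game.

\begin{exa}[Scalar VOT]\label{ex:vot}
Let $v_{rk}(y)=-\theta_r\sum_i a_{ki}c_i(y_i)$, where $\theta_r>0$ and the $c_i$ are continuous and strictly increasing. Under the constant toll $p^*$, consider the multiclass Beckmann function (see \cite{YH04})
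\[
-\sum_i\int_0^{y_i}c_i(s)\,ds-\sum_{r,k}z_{rk}\frac{a_k\cdot p^*}{\theta_r}.
\]
It is concave, its partial derivatives are $v^\tau_{rk}/\theta_r$, and its set of maximizers is $Z^*$. It increases under every dynamics in which each group's motion is positively correlated with its own payoffs. In this model a constant toll is enough.
\end{exa}

\begin{exa}[Feedback can be necessary]
Take one group of unit mass on two parallel roads, with $v_k(y)=y_k-2(y_1^2+y_2^2)$. Then $SW=-(y_1^2+y_2^2)$ and $y^*=(\frac12,\frac12)$. A supporting toll must charge both roads equally. The busier road is then the more attractive one, and the optimum is repelling.
\end{exa}

\subsection{Evolutionary dynamics}

A {\it path} is a locally absolutely continuous map $z:[0,\infty)\to Z$. We write $y(t)=\Delta z(t)$. Positive correlation asks that the velocity $\dot z_r$ form an acute angle with the payoff vector $\pi_r$. We ask that this remain weakly true when payoff differences that are negligible relative to all the others are ignored.

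\begin{dfn}
Let $M\ge3$ and $\delta>0$. A vector $u$ is an {\it $(M,\delta)$-rounding} of $\pi_r$ if $\|u-\pi_r\|\le\delta$ and any two entries of $u$ are either equal or at least $M\delta$ apart. A path is {\it $M$-improving} in the game $\pi$ if, for almost every $t$,
\[
\dot z_r(t)\cdot u\ge0
\]
for every $r$, every $\delta>0$ and every $(M,\delta)$-rounding $u$ of $\pi_r(y(t))$.
\end{dfn}

The condition becomes weaker as $M$ grows. It always implies $\dot z_r\cdot\pi_r\ge0$, because $\pi_r$ is a rounding of itself for small $\delta$. Since $M>2$, roundings preserve the weak order of payoffs:
\begin{equation}\label{eq:order}
\pi_{rk}\ge\pi_{r\ell}\ \Longrightarrow\ u_k\ge u_\ell .
\end{equation}

A constant path is $M$-improving, so we also need a condition that excludes stalling.

\begin{dfn}
A path is {\it responsive} if the following holds: in case $\pi(y(t))$ converges to some $\pi^\infty$, we have $z_{rk}(t)\to0$ whenever $\pi^\infty_{rk}<\max_\ell\pi^\infty_{r\ell}$.
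\end{dfn}

Let $\bar\pi_r=z_r\cdot\pi_r/m_r$. The four standard dynamics \cite{S10} are
\begin{align*}
\text{replicator:}\quad&\dot z_{rk}=z_{rk}(\pi_{rk}-\bar\pi_r),\\
\text{best response:}\quad&\dot z_r\in\operatorname*{arg\,max}_{w\in Z_r}\,w\cdot\pi_r-z_r,\\
\text{Smith:}\quad&\dot z_{rk}=\textstyle\sum_\ell z_{r\ell}[\pi_{rk}-\pi_{r\ell}]_+-z_{rk}\sum_\ell[\pi_{r\ell}-\pi_{rk}]_+,\\
\text{BNN:}\quad&\dot z_{rk}=m_r[\pi_{rk}-\bar\pi_r]_+-z_{rk}\textstyle\sum_\ell[\pi_{r\ell}-\bar\pi_r]_+ .
\end{align*}
A {\it better-reply path} is one on which, at almost every time, each $\dot z_r$ is a sum of flows from actions to weakly better actions. The rates of these flows may depend on time and history in any way.

\begin{obs}\label{obs:dyn}
Every better-reply path is $3$-improving. If each group follows one of the four standard dynamics, at its own constant positive speed, then the path is $2K$-improving. It is also responsive, provided that the groups following the replicator dynamics start with all their actions in use.
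\end{obs}
\begin{proof}
See Appendix.
\end{proof}

\section{Aggregate-based pricing with steep tolls}

The planner charges on link $i$
\begin{equation}\label{eq:toll}
\tau_i(y)=p_i^*+\kappa\,(y_i-y_i^*).
\end{equation}
Each toll depends only on the count on its own link. To state how large $\kappa$ should be, define for $M\ge3$ and $\chi\ge1$
\begin{equation}\label{eq:const}
G=12M\sqrt\chi\,L^{(L+1)/2},\qquad n=\lceil G^{L+1}\rceil,\qquad\Gamma(M,\chi)=n^{N+1}.
\end{equation}
This constant does not involve the masses, the payoff levels or the target. We call a closed set {\it $M$-stable} if, for each of its neighborhoods, every $M$-improving path that starts close enough to the set stays in that neighborhood.

\begin{thm}\label{thm:main}
Let $v$ be $\Lambda$-Lipschitz, let $M\ge3$, and let $\kappa>0$ satisfy $\kappa\ge\Gamma(M,1)\Lambda$. Under the scheme \eqref{eq:toll}:
\begin{enumerate}
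\item[(i)] the set of equilibria is $Z^*$, and it is $M$-stable;
\item[(ii)] the load converges along every $M$-improving path;
\item[(iii)] along every responsive $M$-improving path, $y(t)\to y^*$ and $\operatorname{dist}(z(t),Z^*)\to0$.
\end{enumerate}
In particular, with $M=2K$, the same toll makes $Z^*$ globally asymptotically stable under the best response, Smith and BNN dynamics, and under the replicator dynamics from interior states.
\end{thm}

The theorem is proved in the next subsection. It does not follow from the theory of contractive games. For example, take two parallel roads and two groups with $v_{rk}=-\theta_ry_k$ and $\theta_1\ne\theta_2$, as in \cite{F25}. On the tangent space of $Z$, the symmetrized derivative of $-v^\tau$ is
\[
\begin{pmatrix}2\theta_1+2\kappa&\theta_1+\theta_2+2\kappa\\ \theta_1+\theta_2+2\kappa&2\theta_2+2\kappa\end{pmatrix},
\]
whose determinant is $-(\theta_1-\theta_2)^2<0$ for every $\kappa$. In this example reweighting the groups yields a potential. Theorem \ref{thm:imp} below implies that in general no toll and no weights do so.

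\subsection{Exact convergence near a potential game}

Let $C:\R^L\to\R$ be differentiable, and suppose that its gradient $c=\nabla C$ satisfies, for some $\kappa>0$ and $\chi\ge1$,
\begin{equation}\label{eq:c}
(c(y)-c(\tilde y))\cdot(y-\tilde y)\ge\kappa|y-\tilde y|^2,\qquad|c(y)-c(\tilde y)|\le\chi\kappa|y-\tilde y|.
\end{equation}
Consider the game
\[
\pi(y)=f(y)-\Delta^{\top}c(y).
\]
If $f$ is constant, this is a potential game with potential $f\cdot z-C(\Delta z)$. The next theorem allows $f$ to vary slowly, and in a different way for each group.

\begin{thm}\label{thm:conv}
Assume \eqref{eq:c}. Let $M\ge3$ and $\Gamma=\Gamma(M,\chi)$, and let $f$ be $\Lambda$-Lipschitz with $\Gamma\Lambda\le\kappa$. Then:
\begin{enumerate}
\item[(i)] All equilibria of $\pi$ have the same load $y^\circ$. If $\tilde z$ is an equilibrium of a game $\tilde\pi$ with $\|\tilde\pi-\pi\|\le\gamma$ on $Y$, then $|\Delta\tilde z-y^\circ|\le\Gamma\gamma/\kappa$.
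\item[(ii)] The load converges along every $M$-improving path.
\item[(iii)] Every responsive $M$-improving path approaches the set of equilibria.
\item[(iv)] The set of equilibria is $M$-stable.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:conv} with $f=v$, $c=\tau$ and $\chi=1$. By \eqref{eq:support}, $z^*$ is an equilibrium, so $y^\circ=y^*$. The equilibria are therefore the states with load $y^*$ that attain the maximum in \eqref{eq:support}. On states with load $y^*$, the objective in \eqref{eq:support} equals $SW(z)-p^*\cdot y^*$. Hence the set of equilibria is $Z^*$, and the other claims follow from Theorem \ref{thm:conv}.
\end{proof}

\begin{rem}
Optimality entered the convergence argument only through \eqref{eq:support}. Any load that arises in equilibrium under some constant toll can be made globally attracting in the same way. Conversely, an equilibrium with load $y$ under a scheme $\tau$ is an equilibrium under the constant toll $\tau(y)$. So, for responsive $M$-improving dynamics, requiring global stability does not shrink the set of loads that the planner can implement.
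\end{rem}

\begin{rem}
A planner who knows $y^*$ but not $p^*$ can use $\tau(y)=\kappa(y-y^*)$, with $\kappa$ as in Theorem \ref{thm:main}. Theorem \ref{thm:conv} still gives convergence, now to equilibria $z^\circ$ whose load satisfies $|y^\circ-y^*|\le\Gamma\sqrt L\,|p^*|/\kappa$. The equilibrium condition gives $(z^*-z^\circ)\cdot v(y^\circ)\le-\kappa|y^\circ-y^*|^2$. The welfare loss is thus at most $m\Lambda|y^\circ-y^*|=O(1/\kappa)$.
\end{rem}

\begin{rem}
Theorem \ref{thm:conv} also applies to Sandholm's scheme. Let $v_{rk}=w_{rk}-\sum_ia_{ki}c_{ri}(y_i)$, where the constants $w_{rk}$ and the masses are unknown. Suppose the planner charges $y_ic_i'(y_i)$ for reference costs $c_i$, and that each $c_i(y_i)+y_ic_i'(y_i)$ has slopes in $[\kappa,\chi\kappa]$. If each $c_{ri}-c_i$ has Lipschitz constant at most $\kappa/(\Gamma\sqrt L)$, then all conclusions of Theorem \ref{thm:conv} hold. For a given number of groups, exact convergence thus survives small heterogeneity in congestion costs, although the limit need not be exactly optimal.
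\end{rem}

\subsection{How steep the toll must be}

For fixed $L$, $K$, $M$ and $\chi$, the constant $\Gamma$ is at most exponential in $R$, because $N\le KR$. This order of growth cannot be improved in Theorem \ref{thm:conv}(ii).

\begin{obs}\label{obs:exp}
For every integer $J\ge3$ there is a game with three parallel roads and $R=6J+9$ groups with the following properties. Each payoff is a nonincreasing function of the load on the chosen road, $v$ is $(6\cdot2^{-J})$-Lipschitz, and under the toll $\tau(y)=y$ there is a periodic better-reply path with nonconstant load.
\end{obs}
\begin{proof}
See Appendix.
\end{proof}

Here $\kappa/\Lambda=2^J/6$. The observation concerns the guarantee for all better-reply paths and all payoff levels. A particular game or a particular dynamics may need a far smaller slope.

\subsection{Arbitrary positively correlated dynamics}

Theorem \ref{thm:main} provides a toll for every $M$. We now ask whether one toll can serve all dynamics of the kind that Sandholm allows. Following \cite{S10}, call a continuous vector field $V$ that leaves $Z$ forward invariant {\it admissible} for $v^\tau$ if it satisfies
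\begin{itemize}
\item positive correlation: $V_r(z)\neq0$ implies $V_r(z)\cdot v_r^\tau(\Delta z)>0$;
\item Nash stationarity: $V(z)=0$ if and only if $z$ is an equilibrium.
\end{itemize}

\begin{thm}\label{thm:imp}
Suppose that $R\ge3$ groups choose among the same $L\ge5$ parallel roads, with $v_{rk}(y)=-\theta_{rk}y_k$. Assume that $\theta_{2k}\ne\theta_{1k}$ for all $k$, and that the $L$ ratios
\[
\frac{\theta_{3k}-\theta_{1k}}{\theta_{2k}-\theta_{1k}}
\]
are distinct. Then, for every continuous $\tau:Y\to\R^L$, there are an admissible dynamics and a nonempty open set of initial states from which it converges to periodic orbits. These orbits have nonconstant load, and they contain no equilibrium and no social optimum. The dynamics is Lipschitz if $\tau$ is.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

\begin{exa}
Let $L=5$, $\theta_{1k}=1$, $\theta_{2k}=2$ and $\theta_{3k}=3+k\epsilon$. At $\epsilon=0$ this is Example \ref{ex:vot}, and a constant toll works for all admissible dynamics. For every $\epsilon>0$, no aggregate-based scheme does.
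\end{exa}

\begin{rem}
On the orbits we construct, two groups move and the others stay put, which admissibility permits. For the moving groups, compactness gives constants with $\dot z_r\cdot v_r^\tau\ge\sigma>0$, $\sum_k|\dot z_{rk}|\le B_1$ and $|v^\tau_{rk}-v^\tau_{r\ell}|\le B_2$. Roundings with $\delta\le\sigma/B_1$ satisfy $\dot z_r\cdot u\ge0$. Roundings with larger $\delta$ are constant vectors once $M>2+B_1B_2/\sigma$. Each orbit is therefore $M$-improving for some $M$, and the dependence of the toll on $M$ in Theorem \ref{thm:main} cannot be removed.
\end{rem}

\section{Conclusion}

With finitely many groups and known Lipschitz payoffs that depend on the loads, link counts are enough to stabilize a social optimum. The planner need not identify drivers or know which standard learning rule they follow. In general, however, no continuous function of current loads guards against every positively correlated dynamics.

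Our slope is a worst-case bound and is far too large to be a practical recommendation. Finding the smallest slope for specific dynamics is a natural next step. We have not treated a continuum of types or delayed observations. We also do not know whether tolls that depend on the history of loads can escape Theorem \ref{thm:imp}.

\section*{Appendix}

\begin{proof}[Proof of Observation \ref{obs:dyn}]
The first claim follows from \eqref{eq:order}. The best response and Smith dynamics consist of flows to weakly better actions. So does the replicator dynamics, with the flow $z_{rk}z_{r\ell}[\pi_{r\ell}-\pi_{rk}]_+/m_r$ from $k$ to $\ell$.

For BNN, let $u$ be a $(2K,\delta)$-rounding of $\pi_r$. Put $w_k=[\pi_{rk}-\bar\pi_r]_+$ and $\bar u=z_r\cdot u/m_r$, so that
\[
\dot z_r\cdot u=m_r\sum_kw_k(u_k-\bar u).
\]
Let $k^*$ maximize $\pi_{rk}$. It also maximizes $w_k$ and, by \eqref{eq:order}, $u_k$. If $u_k=u_{k^*}$ whenever $w_k>0$, every term is nonnegative. Otherwise some $\ell$ with $w_\ell>0$ has $u_\ell\le u_{k^*}-2K\delta$. Every $k$ with $w_k>0$ satisfies $u_k-\bar u\ge-2\delta$, and hence $u_{k^*}-\bar u\ge(2K-2)\delta$. The term of $k^*$ then offsets the other terms, of which there are at most $K-1$.

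For responsiveness, suppose that payoffs converge to $\pi^\infty$, and let $k$ be suboptimal and $\ell$ optimal for $\pi_r^\infty$. Under the replicator dynamics, the derivative of $\ln(z_{rk}/z_{r\ell})$ has a negative limit, so $z_{rk}\to0$. Under the best response dynamics, $z_{rk}$ eventually decays exponentially. For Smith and BNN, let $g=m_r\max_k\pi^\infty_{rk}-z_r\cdot\pi_r^\infty$ and fix $\gamma>0$. Both velocities are continuous in $(z_r,\pi_r)$, and they have a positive inner product with $\pi_r$ unless $z_r$ is a best reply. By compactness, at all late times $\dot g$ is below a negative constant whenever $g\ge\gamma$. Hence $g\to0$.
\end{proof}

\subsection*{A modified potential}

We now prepare the proof of Theorem \ref{thm:conv}. Dividing all payoffs by $\kappa$ changes neither the equilibria nor the classes of paths. We thus assume that $\kappa=1$ and that $f$ is $(1/\Gamma)$-Lipschitz. By \eqref{eq:c}, $|y-\tilde y|\le|c(y)-c(\tilde y)|$.

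Let $C^*$ be the convex conjugate of $C$. By standard duality, $C^*$ is $(1/\chi)$-strongly convex, and $\nabla C^*=c^{-1}$ is $1$-Lipschitz. Put
\[
D(q,y)=C(y)+C^*(q)-q\cdot y.
\]
As a function of $q$, it has minimum $0$ at $q=c(y)$. Therefore
\begin{equation}\label{eq:D1}
|q-c(y)|^2\le2\chi D(q,y).
\end{equation}
For an affine subspace $E\subseteq\R^L$, let $T_E$ be its direction space and $\Pi_E$ the orthogonal projection onto $T_E$. Let $q_E(y)$ minimize $D(\cdot,y)$ on $E$, and let $D_E(y)$ be the minimum. The first-order condition is $\Pi_E(\nabla C^*(q_E(y))-y)=0$. Together with the Lipschitz continuity and the strong monotonicity of $\nabla C^*$, respectively, it gives
\begin{align}
D(q,y)&\le D_E(y)+\tfrac12|q-q_E(y)|^2\qquad(q\in E),\label{eq:D2}\\
|q_E(y)-q_E(\tilde y)|&\le\chi\,|\Pi_E(y-\tilde y)|.\label{eq:D3}
\end{align}
The function $C(y)-D_E(y)=\max_{q\in E}\{q\cdot y-C^*(q)\}$ is continuously differentiable, with gradient $q_E(y)$.

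The following construction depends on a reference vector $b\in\R^N$ and a tolerance $\varepsilon>0$.

\medskip\noindent{\it Rounding the reference vector.}
Dirichlet's theorem states that for any $\alpha\in\R^N$ there is an integer $1\le Q\le n^N$ such that $Q\alpha$ is within $1/n$ of $\mathbb Z^N$ in the maximum norm. Apply it to $\alpha=b/(n^{N+1}\varepsilon)$ and put $\eta=n^{N+1}\varepsilon/Q$. We obtain $\hat b\in\eta\mathbb Z^N$ with $\|b-\hat b\|\le\eta/n$, where $\varepsilon\le\eta/n\le n^N\varepsilon$. Define
\[
\rho_j=\frac{2\eta}{n}\,G^j,\qquad\delta_j=2\sqrt{L\chi}\,\rho_j\qquad(j=0,\dots,L).
\]
Since $G\ge36\sqrt\chi$ and $n\ge G^{L+1}$,
\begin{equation}\label{eq:rho}
\varepsilon+\|b-\hat b\|\le\rho_0,\qquad\sqrt\chi\,\rho_L\le\Gamma\varepsilon/18.
\end{equation}

\medskip\noindent{\it Flats.}
For $q\in\R^L$ let $u(q)=\hat b-\Delta^{\top}q$. A {\it comparison} is one of the affine functions $h(q)=u_{rk}(q)-u_{r\ell}(q)$ with $k,\ell\in\mathcal P_r$. Its constant term lies in $\eta\mathbb Z$, and its gradient lies in $\{-1,0,1\}^L$. A {\it flat} is a nonempty common zero set of a family of comparisons. The empty family gives the flat $\R^L$. There are finitely many flats. For a flat $E$ of codimension $j$, define
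\[
\Phi_E(y)=C(y)-D_E(y)+\tfrac12\rho_j^2 .
\]
Finally, put
\[
\Phi=\max_E\Phi_E,\qquad\Psi(z)=\hat b\cdot z-\Phi(\Delta z).
\]
We say that $E$ is {\it active} at $y$ if $\Phi_E(y)=\Phi(y)$. Taking $E=\R^L$ shows that $\Phi\ge C$.

The function $\Psi$ is our modified potential. In place of the true link prices $c(y)$, it uses nearby prices $q_E(y)$ at which some comparisons are exact ties. The bonus $\rho_j^2/2$ grows so fast with $j$ that no near tie remains.

\begin{lem}\label{lem:round}
Let $E$ be active at $y$ and have codimension $j$, and let $q=q_E(y)$.
\begin{enumerate}
\item[(a)] $|q-c(y)|\le\sqrt\chi\,\rho_j$.
\item[(b)] Every comparison $h$ either vanishes on $E$ or satisfies $|h(q)|\ge3M\delta_j$.
\item[(c)] Let $w\in\R^N$ satisfy $\|w-b+\Delta^{\top}c(y)\|\le\varepsilon$, and let $e\in T_E$ satisfy $|e|\le\rho_0$. Then $u_r(q+e)$ is an $(M,2\delta_j)$-rounding of $w_r$ for every $r$.
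\end{enumerate}
\end{lem}

\begin{proof}
(a) From $\Phi_E(y)\ge C(y)$ we get $D_E(y)\le\rho_j^2/2$. Now use \eqref{eq:D1}.

(b) Put $H=L^{L/2}$, so that $3M\delta_j=G\rho_j/(2H)$. Choose comparisons $h_1,\dots,h_j$ with linearly independent gradients whose common zero set is $E$.

Suppose first that $h$ is a nonzero constant on $E$. Then $\nabla h=\sum_i\lambda_i\nabla h_i$. By Cramer's rule, the $\lambda_i$ are rational numbers whose common denominator is a nonzero $j\times j$ minor of the matrix of gradients (equal to $1$ if $j=0$). By Hadamard's inequality this minor is at most $H$ in absolute value. The value of $h$ on $E$ is the constant $h-\sum_i\lambda_ih_i$. Hence
\[
|h(q)|\ge\frac{\eta}{H}=\frac{n\rho_0}{2H}\ge\frac{G\rho_L}{2H}\ge3M\delta_j.
\]

Suppose next that $h$ is not constant on $E$. Then $|\Pi_E\nabla h|^2$ is the Gram determinant of $\nabla h_1,\dots,\nabla h_j,\nabla h$ divided by that of $\nabla h_1,\dots,\nabla h_j$. The former is a positive integer and the latter is at most $L^j$, so $|\Pi_E\nabla h|\ge1/H$. The set $\tilde E=E\cap\{h=0\}$ is a flat of codimension $j+1$. Let $\tilde q$ be its point nearest to $q$. From $\Phi_E(y)\ge\Phi_{\tilde E}(y)$ and \eqref{eq:D2},
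\[
\tfrac12(\rho_{j+1}^2-\rho_j^2)\le D_{\tilde E}(y)-D_E(y)\le D(\tilde q,y)-D_E(y)\le\tfrac12|q-\tilde q|^2 .
\]
Thus $|q-\tilde q|\ge G\rho_j/2$, and $|h(q)|=|\Pi_E\nabla h|\,|q-\tilde q|\ge3M\delta_j$.

(c) By \eqref{eq:rho} and (a),
\[
\|u(q+e)-w\|\le\rho_0+\sqrt{L\chi}\,\rho_j+\sqrt L\,\rho_0\le2\delta_j.
\]
A comparison that vanishes on $E$ vanishes at $q+e$. Any other comparison satisfies $|h(q+e)|\ge3M\delta_j-\sqrt L\,\rho_0\ge2M\delta_j$.
\end{proof}

\begin{lem}\label{lem:mono}
Let $z(\cdot)$ be $M$-improving, and suppose that $\|f(y(t))-b\|\le\varepsilon$ on an interval of time. Then, for almost every $t$ in the interval and every flat $E$ active at $y(t)$,
\begin{equation}\label{eq:mono}
\frac{d}{dt}\Phi(y(t))=q_E(y(t))\cdot\dot y(t),\qquad\frac{d}{dt}\Psi(z(t))\ge\rho_0\,|\Pi_E\dot y(t)|.
\end{equation}
\end{lem}

\begin{proof}
Since $\Phi$ is locally Lipschitz, $\Phi\circ y$ and $\Psi\circ z$ are locally absolutely continuous. Take an interior time $t$ at which $z$ and $\Phi\circ y$ are differentiable and the $M$-improving condition holds. If $E$ is active at $y(t)$, the nonnegative function $(\Phi-\Phi_E)\circ y$ vanishes at $t$, so its derivative there is zero. This is the first identity.

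With $q=q_E(y(t))$, it follows that $\frac d{dt}\Psi=\dot z\cdot u(q)$. Apply Lemma \ref{lem:round}(c) with $w=\pi(y(t))$. For every $e\in T_E$ with $|e|\le\rho_0$,
\[
0\le\dot z\cdot u(q+e)=\dot z\cdot u(q)-e\cdot\dot y .
\]
Maximizing $e\cdot\dot y$ gives the inequality.
\end{proof}

The inequality in \eqref{eq:mono} controls only the motion along active flats. The next lemma shows that this is enough to trap the load.

\begin{lem}\label{lem:trap}
Let $z(\cdot)$ be $M$-improving, and suppose that $\|f(y(t))-b\|\le\varepsilon$ for all large $t$. Then the set $\Omega$ of limit points of $y(t)$ has diameter at most $4\sqrt\chi\,\rho_L$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:mono}, $g(t)=\rho_0^{-1}\frac d{dt}\Psi(z(t))$ is nonnegative for almost all large $t$. It is integrable at infinity because $\Psi$ is bounded on $Z$.

Among all flats that are active at some point of $\Omega$, choose a flat $F$ of maximal codimension $j$. Let $F$ be active at $\bar y\in\Omega$, and put $\bar q=q_F(\bar y)$. The set on which a given flat is active is closed. Hence, at all late times, every flat active at $y(t)$ has codimension at most $j$. We consider only such times. By Lemma \ref{lem:round}(a), the open set
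\[
U=\{y:|c(y)-\bar q|<2\sqrt\chi\,\rho_j\}
\]
contains $\bar y$.

We claim that if $y(t)\in U$ and $E$ is active at $y(t)$, then $F\subseteq E$. Indeed, Lemma \ref{lem:round}(a) gives $|q_E(y(t))-\bar q|\le3\sqrt\chi\,\rho_j$. A comparison $h$ that vanishes on $E$ therefore satisfies $|h(\bar q)|\le3\sqrt{L\chi}\,\rho_j<3M\delta_j$. By Lemma \ref{lem:round}(b), applied at $\bar y$, it vanishes on $F$. This proves the claim.

Define two continuous nonnegative functions, both zero at $\bar y$:
\[
A(y)=|\Pi_F(y-\bar y)|,\qquad B(y)=\Phi(y)-\Phi_F(y).
\]
Since $\Phi\ge C$, we have $D_F(y)\le B(y)+\rho_j^2/2$. By \eqref{eq:D1} and \eqref{eq:D3},
\begin{equation}\label{eq:trap}
|c(y)-\bar q|\le|c(y)-q_F(y)|+|q_F(y)-\bar q|\le\sqrt{\chi\big(\rho_j^2+2B(y)\big)}+\chi A(y).
\end{equation}

Consider almost any time with $y(t)\in U$, and let $E$ be active. By the claim, $T_F\subseteq T_E$ and $q_E(y)-q_F(y)\in T_E$. Let $\beta$ bound $|q_E(y)-q_F(y)|$ over all flats $E$ and all $y\in Y$. Then \eqref{eq:mono} yields
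\[
|\Pi_F\dot y|\le|\Pi_E\dot y|\le g(t),\qquad\frac d{dt}B(y(t))=(q_E(y)-q_F(y))\cdot\dot y\le\beta g(t).
\]
Thus, during a stay in $U$ that begins at time $t_1$, the functions $A$ and $B$ increase by at most $\int_{t_1}^\infty g$ and $\beta\int_{t_1}^\infty g$, respectively.

Because $\bar y\in\Omega$, we can choose a late $t_1$ with $y(t_1)\in U$ for which $A(y(t_1))$, $B(y(t_1))$ and $\int_{t_1}^\infty g$ are as small as we wish. Choose it so that the right side of \eqref{eq:trap} is at most $\frac32\sqrt\chi\,\rho_j$ as long as the load stays in $U$. Then the load never reaches the boundary of $U$. Hence $\Omega$ lies in the closure of $U$, whose diameter is at most $4\sqrt\chi\,\rho_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Recall that $\kappa=1$. Each part uses the construction with its own choice of $(b,\varepsilon)$.

(i) Let $z$ be an equilibrium of $\pi$ and $\tilde z$ an equilibrium of $\tilde\pi$, with loads $y$ and $\tilde y$. Suppose $d=|y-\tilde y|>0$, and take $b=f(y)$ and $\varepsilon=d/\Gamma+\gamma$. Choose active flats at $y$ and at $\tilde y$, with corresponding points $q$ and $\tilde q$. By Lemma \ref{lem:round}(c), group by group, $u(q)$ is a rounding of $\pi(y)$ and $u(\tilde q)$ is a rounding of $\tilde\pi(\tilde y)$. By \eqref{eq:order},
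\[
(z-\tilde z)\cdot u(q)\ge0,\qquad(\tilde z-z)\cdot u(\tilde q)\ge0.
\]
Adding these gives $(y-\tilde y)\cdot(q-\tilde q)\le0$. By \eqref{eq:c}, Lemma \ref{lem:round}(a) and \eqref{eq:rho},
\[
d^2\le(y-\tilde y)\cdot\big[(c(y)-q)-(c(\tilde y)-\tilde q)\big]\le2\sqrt\chi\,\rho_L\,d\le\frac{(d+\Gamma\gamma)\,d}{9}.
\]
Thus $d\le\Gamma\gamma/8$. Taking $\tilde\pi=\pi$ and $\gamma=0$ gives uniqueness of the load.

(ii) Suppose that the limit set $\Omega$ of $y(t)$ has diameter $d>0$. Pick $y^1\in\Omega$, and take $b=f(y^1)$ and $\varepsilon=2d/\Gamma$. For large $t$ we have $|y(t)-y^1|\le2d$, so Lemma \ref{lem:trap} applies. With \eqref{eq:rho}, it gives $d\le4\Gamma\varepsilon/18=4d/9$, a contradiction.

(iii) By (ii), $y(t)$ has a limit $y^\infty$. Every limit point of $z(t)$ has load $y^\infty$. By responsiveness it uses only actions that are optimal for $\pi(y^\infty)$, so it is an equilibrium.

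(iv) Fix $s>0$, and take $b=f(y^\circ)$ and $\varepsilon=s/\Gamma$. Then $\sqrt\chi\,\rho_L\le s/18$. Let $E$ be active at $y^\circ$, with codimension $j$, and put $q^\circ=q_E(y^\circ)$. We have $\Phi(y^\circ)=q^\circ\cdot y^\circ-C^*(q^\circ)+\rho_j^2/2$ and $\Phi\ge C$. So, for every equilibrium $z^\circ$ and every $z\in Z$,
\begin{equation}\label{eq:stab}
\Psi(z^\circ)-\Psi(z)\ge(z^\circ-z)\cdot u(q^\circ)+D(q^\circ,\Delta z)-\tfrac12\rho_L^2 .
\end{equation}
The first term on the right is nonnegative by Lemma \ref{lem:round}(c) and \eqref{eq:order}.

Since $\Psi$ is uniformly continuous on $Z$, every initial state close enough to the equilibrium set satisfies $|y(0)-y^\circ|<s$ and $\Psi(z^\circ)-\Psi(z(0))\le\rho_L^2/2$ for some equilibrium $z^\circ$. As long as $|y(t)-y^\circ|\le s$, Lemma \ref{lem:mono} shows that $\Psi$ does not decrease. Then \eqref{eq:stab} gives
\[
(z^\circ-z(t))\cdot u(q^\circ)+D(q^\circ,y(t))\le\rho_L^2 .
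\]
By \eqref{eq:D1} and Lemma \ref{lem:round}(a), this implies $|y(t)-y^\circ|\le(\sqrt2+1)\sqrt\chi\,\rho_L<s/2$. The load therefore never reaches distance $s$, and the last display holds for all $t$. Because $\|u(q^\circ)-\pi(y^\circ)\|\le2\delta_L$, we also have
\[
(z^\circ-z(t))\cdot\pi(y^\circ)\le\rho_L^2+4m\delta_L\le s^2+m\sqrt L\,s.
\]
Hence the continuous nonnegative function
\[
|\Delta z-y^\circ|+\sum_rm_r\max_k\pi_{rk}(y^\circ)-z\cdot\pi(y^\circ)
\]
stays below $s+s^2+m\sqrt L\,s$ along the path. Its zero set in the compact set $Z$ is the set of equilibria. Since $s$ is arbitrary, that set is $M$-stable.
\end{proof}

\subsection*{The two limits}

\begin{proof}[Proof of Observation \ref{obs:exp}]
Number the roads modulo $3$. Let $S=\{0\}\cup\{\pm2^{-i}:0\le i\le J\}$ and $s_0=2^{-J}$. There is one group for each $(k,s)\in[3]\times S$. All groups have the same mass, to be chosen large. Group $(k,s)$ chooses between road $k$, with payoff $s$, and road $k+1$, with payoff $0$. The only exception is that the payoff of group $(1,s_0)$ on road $1$ is
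\[
s_0-6s_0\big[y_1-\tfrac m3-\tfrac16\big]_+ .
\]
Thus $v$ is $6s_0$-Lipschitz.

Describe the load by $g_k=y_k-y_{k+1}$. Then $g_1+g_2+g_3=0$ and $y_1-m/3=(g_1-g_3)/3$. Under $\tau(y)=y$, an ordinary group $(k,s)$ gains $g_k-s$ by moving from road $k$ to road $k+1$. Initially every group is split evenly, so $g=0$.

Throughout the hexagon $\{g:|g_k|\le1\text{ for all }k\}$, group $(k,-1)$ may move from $k$ to $k+1$, and group $(k,1)$ may move from $k+1$ to $k$. These moves shift $g$ along $\pm(-2,1,1)$ and its permutations. These directions span the plane, and from each boundary point one of them leads into the interior. So any two points of the hexagon are joined by finitely many such moves. Make a tour from $g=0$ back to $g=0$ that visits the following {\it stops}: all permutations of $(s,-s,0)$ with $s\in S$, and all permutations of $(s,s,-2s)$ with $s,2s\in S$. Let $d(k,s)$ be the net mass of group $(k,s)$ moved from $k$ to $k+1$. Because the load returns, $d$ belongs to
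\[
\mathcal C=\Big\{d:\sum_sd(1,s)=\sum_sd(2,s)=\sum_sd(3,s)\Big\}.
\]

At a stop $g$, the three groups $(k,g_k)$ are indifferent. This includes the exceptional group, since $g_1=s_0$ at a stop implies $y_1-m/3\le s_0<1/6$. The three groups can each move the same mass, of either sign, from $k$ to $k+1$ without changing the load. Call this a {\it rotation}. At the stop $(0,1,-1)$ we have $y_1-m/3=1/3$, so the exceptional group is indifferent there too. This provides one extra rotation, by the groups $(1,s_0)$, $(2,1)$ and $(3,-1)$.

We claim that the rotations span $\mathcal C$. Let $w(k,s)$ be orthogonal to all of them. The stop $0$ gives $\sum_kw(k,0)=0$. Subtracting the array $(k,s)\mapsto w(k,0)$, which is orthogonal to $\mathcal C$, we may assume $w(k,0)=0$ for all $k$. The permutations of $(s,-s,0)$ give $w(k,s)=-w(\ell,-s)$ for $k\ne\ell$. Hence $w(k,s)=w(s)$ does not depend on $k$ and is odd in $s$. The stops $(s,s,-2s)$ give $w(2s)=2w(s)$. The extra rotation gives $w(s_0)=0$. Thus $w=0$, which proves the claim.

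We can therefore insert at the stops rotations whose total is $-d$, and the state then returns to its initial value. The amounts moved do not depend on the common mass, so the path stays in $Z$ when that mass is large. Repeating it gives a periodic better-reply path with nonconstant load.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:imp}]
Here $Y$ is a simplex, and interiors are taken in the relative sense. Let $T=\{\xi\in\R^L:\sum_k\xi_k=0\}$, let $P$ be the orthogonal projection onto $T$, and put $\pi_r(y)=Pv_r^\tau(y)$. For $r=2,3$, let $\Theta_r$ be the diagonal matrix with entries $\theta_{rk}-\theta_{1k}$. The toll cancels from the differences:
\[
\pi_1(y)-\pi_2(y)=P\Theta_2y,\qquad\pi_1(y)-\pi_3(y)=P\Theta_3y .
\]

\medskip\noindent{\it Step 1. Let $B\subseteq T$ be a subspace with $\dim B\le2$. Then $P\Theta_2y$ and $P\Theta_3y$ cannot be linearly dependent modulo $B$ on a nonempty open subset of $Y$.}

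Suppose they are. Let $Q$ be the quotient map from $\R^L$ onto $\R^L/(B+\R\mathbf 1)$. Its rank is at least $L-3\ge2$. The homogeneous polynomial identity $Q\Theta_2y\wedge Q\Theta_3y=0$ holds on an open cone of $\R^L$, and hence everywhere. With $\Sigma=\Theta_3\Theta_2^{-1}$, it reads $Qw\wedge Q\Sigma w=0$ for all $w$.

If $Qw_0=0$, replacing $w$ by $w+w_0$ gives $Qw\wedge Q\Sigma w_0=0$ for all $w$, so $Q\Sigma w_0=0$. Thus $\Sigma$ induces a linear map on the quotient for which every nonzero vector is an eigenvector. That map is a scalar $\mu$. The range of $\Sigma-\mu I$ then lies in $B+\R\mathbf 1$ and has dimension at most $3$. But $\Sigma$ is diagonal with distinct entries, so this range has dimension at least $L-1\ge4$, a contradiction.

\medskip\noindent{\it Step 2. There are two groups $r,s\in\{1,2,3\}$ and an interior load $y^0$ such that $\pi_r(y^0)$ and $\pi_s(y^0)$ are linearly independent and, for every neighborhood $U$ of $y^0$,}
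\begin{equation}\label{eq:planes}
\bigcap_{y\in U}\operatorname{span}\{\pi_r(y),\pi_s(y)\}=\{0\}.
\end{equation}

Suppose not. Then, whenever a pair is independent at an interior point, its span contains a fixed nonzero vector throughout a neighborhood of that point. Let $W(y)=\operatorname{span}\{\pi_1(y),\pi_2(y),\pi_3(y)\}$. This space contains $P\Theta_2y$ and $P\Theta_3y$.

If $\dim W=3$ at some interior point, we obtain three fixed vectors, one for each pair. They are not all parallel, because the three planes at that point meet only in $0$. Two of them span a plane $B$ that lies in $W(y)$ for all nearby $y$. Since $\dim W(y)/B\le1$, this contradicts Step 1.

Otherwise $\dim W\le2$ throughout the interior. By Step 1 with $B=\{0\}$, we have $\dim W=2$ at some interior point, and some pair is independent there. Nearby, $W(y)$ contains a fixed line $B$. Again $\dim W(y)/B\le1$, contrary to Step 1.

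\medskip\noindent{\it Step 3. A closed curve.}
For the rest of the construction, relabel the two groups of Step 2 as $1$ and $2$. Near $y^0$, let $e_1(y),e_2(y)$ be the basis of $\operatorname{span}\{\pi_1(y),\pi_2(y)\}$ that is dual to $\pi_1(y),\pi_2(y)$. It is continuous in $y$.

Fix a small $\varrho>0$. By \eqref{eq:planes}, there are $y^1$ and $y^2$ within $\varrho$ of $y^0$ such that the planes at $y^0$, $y^1$ and $y^2$ meet only in $0$. Let $y(t)$ run along straight segments from $y^0$ through $y^1$ to $y^2$ and return the same way. Parametrize it as a $C^1$ function of period $1$ with $y(0)=y^0$ and $y(-t)=y(t)$, slowing to a stop at the corners. It is not constant, and its length over a period is at most $6\varrho$. Evaluating $\pi_r$ and $e_r$ at $y(t)$, put
\[
\xi^0=(\dot y\cdot\pi_2)\,e_2,\qquad\xi^1=e_1-e_2+w .
\]
Here $w(t)\in T$ is continuous, periodic and orthogonal to $\pi_1$ and $\pi_2$. The function $\xi^0$ is odd and periodic, so $\int_0^1\xi^0=0$.

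We can choose $w$ so that $\int_0^1\xi^1=0$. Indeed, the integrals of the allowed functions $w$ form a subspace of $T$. Let $b\in T$ be orthogonal to this subspace, and take for $w(t)$ the component of $b$ orthogonal to $\pi_1$ and $\pi_2$. Then $\int_0^1|w|^2=0$. So $b$ lies in all the planes along the curve, and $b=0$. The subspace is therefore $T$.

Let $z^0_r=m_ry^0/m$ for every $r$. For $\sigma>0$, define
\[
z_1(t)=z_1^0+\int_0^t(\xi^0+\sigma\xi^1),\qquad z_2(t)=z_2^0+y(t)-y^0-\int_0^t(\xi^0+\sigma\xi^1),
\]
and keep the other groups at $z_r^0$. This curve is periodic and has load $y(t)$. It stays within $O(\varrho)+\sigma\int_0^1|\xi^1|$ of $z^0$, so it is interior if we choose first $\varrho$ and then $\sigma$ small. By construction,
\[
\dot z_1\cdot\pi_1=\dot z_2\cdot\pi_2=\sigma>0 .
\]

\medskip\noindent{\it Step 4. The dynamics.}
The curve $(z_1(t),z_2(t))$ is immersed in a space of dimension at least $8$. By general position, an arbitrarily $C^1$-small perturbation makes it a smooth embedded circle. A small enough perturbation keeps it interior, keeps the load nonconstant, and keeps both inner products positive.

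Take tubular coordinates $(t,\nu)$ around this circle in $Z_1\times Z_2$, and let $V^0$ be the smooth field $\dot t=1$, $\dot\nu=-\nu$. Give the other groups zero velocity. Let $O_\epsilon$ be the set of states with $|\nu|<\epsilon$ at which the other groups are within $\epsilon$ of their positions in $z^0$. For small $\epsilon$, the set $O_{2\epsilon}$ is interior and, by continuity, $V^0_r\cdot\pi_r>0$ on it for $r=1,2$. In particular, it contains no equilibrium. Choose a smooth $\psi:Z\to[0,1]$ that equals $1$ on $O_\epsilon$ and has compact support in $O_{2\epsilon}$, and set
\[
V=\psi V^0+(1-\psi)V^{\mathrm{Smith}} .
\]
The Smith dynamics is admissible \cite{S10}. Where $\psi>0$, we have $V_r\cdot\pi_r>0$ for $r=1,2$, and every other component is a nonnegative multiple of its Smith component. Elsewhere, including near the boundary of $Z$, $V$ is the Smith dynamics. Hence $V$ is admissible, and it is Lipschitz if $\tau$ is. The open set $O_\epsilon$ is forward invariant, and every solution in it converges to an interior periodic orbit with nonconstant load.

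Finally, return to the original labels. At an interior social optimum, no exchange of roads between two groups can change welfare, so $P\Theta_2y=P\Theta_3y=0$. All $y_k$ are positive there, so the $L$ ratios in the theorem would coincide. Hence no interior state is optimal, and the orbits contain no social optimum.
\end{proof}

\end{document}
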